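# Which Normed Label Spaces Admit Generalization under Label Shift?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the normed label spaces in which label shift can be corrected from unlabeled Gaussian measurements, under the squared-norm loss. The minimax excess risk tends to zero if and only if the norm's defect in the parallelogram law is compact. This fails for $L^p$, $1\le p<2$, however small the shift. Hilbert norms admit a sharp, dimension-free rate of order $m^{-1/2}$ in the number $m$ of target samples. For every other norm the excess risk is at least of order $(\log\log m/\log m)^2$, and in finite dimension its rate is governed by the modulus of smoothness.

*keywords: label shift, minimax lower bound, parallelogram law, modulus of smoothness.*

## 1 Introduction

A model that recovers a signal from noisy sensor readings depends on the population of signals it was trained on. Suppose a laboratory has collected readings together with the true signals. The same sensor is then moved to a field site, where the signals follow a slightly different distribution and only the readings are available. This is label shift, with a vector or a function as the label. The laboratory may ask two questions:

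- Can enough unlabeled readings bring the model close to the best predictor for the new site?
- Does the answer depend on whether the error is measured in $L^2$, in $L^1$, or in some other norm?

Azizzadenesheli (2020) gives a guarantee for general normed label spaces. It assumes that the shift lies in a reproducing kernel Hilbert space (RKHS) and that an integral operator $\mathcal T_u$ has a bounded inverse. With $n$ source and $m$ target samples, the cost of the shift is then of order $\|\mathcal T_u^{-1}\|(n^{-1/2}+m^{-1/2})$, whatever the label norm. However, $\mathcal T_u$ is trace class, so its inverse can be bounded only when the RKHS is finite dimensional. We ask what remains of the guarantee without this assumption.

We answer this question for the additive Gaussian channel used in that paper's experiments, in any dimension. The answer depends on the *parallelogram defect* of the label norm,
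$$\Pi(u,z)=\|u+z\|^2+\|u-z\|^2-2\|u\|^2-2\|z\|^2 .$$
Let $h_m=\log\log m/\log m$. There are exactly three cases.

| Defect $\Pi$ | Minimax excess risk for $n\ge m$ |
|---|---|
| zero | $O(m^{-1/2})$, which is sharp in general |
| nonzero and compact | tends to zero, but is $\Omega(h_m^2)$ |
| not compact | bounded away from zero |

For the middle case in finite dimension, we identify the rate through the modulus of smoothness at scale $h_m$. For $\ell_p^d$ with $d\geq 2$ and finite $p\ne2$, it is exactly of order $h_m^{\min(p,2)}$. The lower bounds in the last two rows hold even if the source is known and the importance weights are arbitrarily close to one. All upper bounds come from one weight estimator, which does not depend on the norm.

## 2 Preliminaries

Let $V$ be a real separable Hilbert space with norm $|\cdot|$. Labels and predictions lie in its closed unit ball $\mathcal Y$. In a fixed orthonormal basis, the covariate is
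$$X_i=Y_i+\xi_i,\qquad \xi_i\ \text{i.i.d. } N(0,1),\text{ independent of }Y .$$
Let $\gamma$ be the law of the noise. Given $Y=y$, the covariate has $\gamma$-density $e_y(x)=\exp(\langle x,y\rangle-|y|^2/2)$, where the series $\langle x,y\rangle=\sum_i x_iy_i$ converges almost surely.

For a signed measure $\nu$ on $\mathcal Y$, let $\|\nu\|_{TV}$ be the mass of $|\nu|$, and put
$$e_\nu=\int e_y\,d\nu(y),\qquad [\nu]_j^2=\iint e^{j\langle y,y'\rangle}d\nu(y)\,d\nu(y').$$
Then $[\nu]_1\le[\nu]_2\le[\nu]_3\le e^{3/2}\|\nu\|_{TV}$, and
$$\mathbb E_\gamma[e_ye_{y'}]=e^{\langle y,y'\rangle},\qquad \mathbb E_\gamma[e_\nu^2]=[\nu]_1^2. \tag{1}$$
For a probability measure $\mu$ with mean $\bar y$, Jensen's inequality and a Gaussian integral give
$$e_\mu(x)\ge e^{\langle x,\bar y\rangle-1/2},\qquad \mathbb E_\gamma\big[e_ye_{y'}e^{-\langle x,\bar y\rangle}\big]=e^{\langle y-\bar y,\,y'-\bar y\rangle-|\bar y|^2/2}. \tag{2}$$
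Hence $\mathbb E_\gamma[e_{\mu'}^2/e_\mu]\le e^{9/2}$ for any two label distributions $\mu,\mu'$. By Cauchy–Schwarz,
$$\mathbb E_{\mu'}|g(X)|\le e^{9/4}\big(\mathbb E_\mu\, g(X)^2\big)^{1/2}. \tag{3}$$

The *label norm* is any norm on $V$ with $\|\cdot\|\le|\cdot|$, and we write $\phi=\|\cdot\|^2$. It comes from an inner product if and only if $\Pi=0$ (Jordan and von Neumann, 1935). We call $\Pi$ **compact** if for every $\delta>0$ there is a finite-dimensional subspace $E$ such that
$$|\Pi(u,z)|\le\delta\quad\text{for all }u\in\mathcal Y,\ z\in\mathcal Y\cap E^\perp .$$

We measure smoothness by
$$\varrho(t)=\sup\{\phi(z+w)+\phi(z-w)-2\phi(z):\ \|z\|\le1,\ \|w\|\le t\}.$$
This function is nondecreasing, with $\varrho(t)\ge2t^2$ and $\varrho(1)\le8$. By homogeneity, $\varrho(\lambda t)\le\lambda^2\varrho(t)$ for $\lambda\ge1$. On $(0,1]$ it is equivalent to the usual modulus of smoothness (Lindenstrauss and Tzafriri, 1979, §1.e).

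## 3 Problem Setup

Let $P$ and $Q$ be the source and target label distributions, with importance weight $\omega=dQ/dP$. The learner receives $n$ labeled source samples and $m$ unlabeled target samples. For $f$ with values in $\mathcal Y$, let
$$L(f,Q)=\mathbb E_Q\|Y-f(X)\|^2,\qquad \mathcal E(f,Q)=L(f,Q)-\inf_{f'}L(f',Q).$$
The infimum is attained by a Bayes predictor $f_Q$, a measurable choice of minimizer of $a\mapsto\int\phi(y-a)e_y(x)\,dQ(y)$ over $\mathcal Y$.

We restrict the shift only through the second-order Rényi divergence. For $D>0$, define
$$\mathcal R(n,m,D)=\inf_{\hat f}\ \sup_{P,Q:\ \mathbb E_P[\omega^2]\le e^D}\ \mathbb E\,\mathcal E(\hat f,Q).$$

Fix any $0<\tau\le\min\{1/2,\sqrt D\}$. A **hard pair with gap $\epsilon$** consists of one source $P$ and two targets $Q_\pm$ such that:

1. their weights are $1\pm\theta$ with $|\theta|\le\tau$;
2. their covariate laws are within total variation distance $1/(2m)$;
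3. $\mathcal E(f,Q_+)+\mathcal E(f,Q_-)\ge\epsilon$ for every predictor $f$.

The two data sets are then within total variation distance $1/2$. So $\mathcal R(n,m,D)\ge\epsilon/4$ for every $n$, even for a learner who knows $P$.

Constants $c,C>0$ never depend on $n$ or $m$. Unless called absolute, they may depend on the two norms, $D$ and $\tau$.

## 4 Estimation and Generalization

### 4.1 Importance Weight Estimation

By (1), $e_{3y}(X)$ is an unbiased estimate of $q(y)=\int e^{3\langle y,y'\rangle}dQ(y')$. We match this kernel mean and regularize the weights toward one by their entropy. Let $y_1,\dots,y_n$ be the source labels and $x_1,\dots,x_m$ the target covariates. For $w\in\mathbb R_+^n$ with average one, put $\mu_w=\frac1n\sum_iw_i\delta_{y_i}$ and $H(w)=\frac1n\sum_iw_i\log w_i$.

**Algorithm 1.**

1. Set $\lambda=\sqrt{D/m}$ and $\hat q(y)=\frac1m\sum_j\min\{e_{3y}(x_j),1/\lambda\}$.
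2. If $D\le1/m$, take $\hat w=(1,\dots,1)$. Otherwise let $\hat w$ minimize the convex function
$$[\mu_w]_3^2-2\int\hat q\,d\mu_w+\frac{2}{\lambda m}H(w).$$
3. Set $\hat Q=\mu_{\hat w}$ and return $f_{\hat Q}$.

**Lemma 4.1.** *For an absolute constant $C$,*
$$\mathbb E[\hat Q-Q]_3^2\le C\Big(\frac{e^D}{n}+\min\big\{D,\sqrt{D/m}\big\}\Big).$$

Proof A.1. To pass from weights to predictions, consider the loss differences $g_a(y)=\phi(y-a)-\phi(y)$. We call the norm *$(\epsilon,M)$-approximable* if
$$\Big|\int g_a\,d\nu\Big|\le\epsilon\|\nu\|_{TV}+M[\nu]_1\qquad\text{for all }a\in\mathcal Y\text{ and all signed }\nu .$$

**Lemma 4.2.** *Let $\mu$ and $Q$ be label distributions.*

*(i) If $\Pi=0$, then $\mathcal E(f_\mu,Q)\le2e^{5/2}[\mu-Q]_3^2$.*

*(ii) If the norm is $(\epsilon,M)$-approximable, then $\mathcal E(f_\mu,Q)\le4\epsilon+2M[\mu-Q]_3$.*

Proof A.2.

### 4.2 General Normed Label Spaces

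**Lemma 4.3.** *If $\Pi$ is compact, then for every $\epsilon>0$ the norm is $(\epsilon,M)$-approximable for some finite $M$. If $\dim V<\infty$, it is $(C\varrho(1/\ell),(C\ell)^\ell)$-approximable for all large integers $\ell$.*

Proof A.3.

**Lemma 4.4.** *If $\Pi$ is not compact, there is $c>0$ such that for every $m$ there is a hard pair with gap $c$.*

Proof A.4. The construction spreads a perturbation of the label over so many directions that the sensor cannot detect it. A noncompact defect makes this perturbation move the best prediction.

**Theorem 4.1 (Characterization).** *For every $D>0$, $\mathcal R(n,m,D)\to0$ as $n,m\to\infty$ if and only if $\Pi$ is compact. In that case Algorithm 1 is uniformly consistent. Otherwise $\inf_{n,m}\mathcal R(n,m,D)>0$.*

The theorem follows from Lemmas 4.1–4.4.

### 4.3 Rates in Non-Hilbert Label Spaces

**Lemma 4.5.** *If $\Pi\ne0$, then for all large $m$ there is a hard pair with gap $ch_m^2$.*

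Proof A.6.

**Lemma 4.6.** *Suppose $\Pi\ne0$ and $\dim V<\infty$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $m$, there is a hard pair with gap $c_\varepsilon h_m^\varepsilon\varrho(h_m)$. If $\varrho(t)\asymp t^p$ on $(0,1]$, the gap can be taken to be $ch_m^p$.*

Proof A.7.

**Theorem 4.2 (Logarithmic rates).** *Suppose $\Pi\ne0$. For all large $m$ and every $n$,*
$$\mathcal R(n,m,D)\ge c\Big(\frac{\log\log m}{\log m}\Big)^2 .$$
*If moreover $\dim V<\infty$, then for every $\varepsilon>0$, all large $m$ and all $n\ge m$,*
$$c_\varepsilon h_m^{\varepsilon}\,\varrho(h_m)\le\mathcal R(n,m,D)\le C\varrho(h_m).$$
*In this setting, $\varrho(t)\asymp t^p$ implies $\mathcal R(n,m,D)\asymp h_m^p$.*

The lower bounds are Lemmas 4.5 and 4.6. For the upper bound, take $\ell=\lfloor1/(8h_m)\rfloor$ in Lemma 4.3, so that $(C\ell)^\ell\le m^{1/8+o(1)}$. Lemmas 4.1 and 4.2 then give excess risk $C\varrho(h_m)+m^{-1/8+o(1)}$. The first term dominates because $\varrho(h_m)\ge2h_m^2$.

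**Remark 4.1 (Comparison with Azizzadenesheli, 2020).** That paper uses $\mathcal T_u=\mathbb E[\kappa_{u(X)}\otimes\kappa_Y]$ on an RKHS $\mathcal H$ with $\kappa(y,y)\le\bar\kappa$. Its trace norm is at most $\bar\kappa$, so $\|\mathcal T_u^{-1}\|\ge\dim\mathcal H/\bar\kappa$.

Our hard pairs can be made to meet that paper's other hypotheses. Approximate $\theta$ in $L^1(P)$ by a continuous mean-zero function bounded by $2\tau$, which changes all risks and distances arbitrarily little. The new $\theta$ has norm $2\tau$ for the kernel $\theta(y)\theta(y')/(4\tau^2)$, which has $\bar\kappa\le1$. Divide the loss by four, and let the hypothesis class be $\{f_{Q_+},f_{Q_-}\}$. It follows that, for every non-Hilbert norm, the factor $\|\mathcal T_u^{-1}\|$ in Theorem 4.5 of that paper cannot be replaced by a constant.

The source and the kernel here depend on $m$. We make no claim about shifts confined to one fixed, smooth RKHS.

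### 4.4 Hilbert Label Spaces

For Hilbert norms, both the RKHS assumption and the inverse operator can be dropped.

**Theorem 4.3.** *If $\Pi=0$, Algorithm 1 shows that for all $n,m\ge1$ and $D>0$,*
$$\mathcal R(n,m,D)\le C\min\Big\{1,\ \frac{e^D}{n}+\min\big\{D,\sqrt{D/m}\big\}\Big\}.$$
*If $\|\cdot\|=|\cdot|$ and $\dim V=\infty$, the reverse inequality holds with $c$ in place of $C$. Both constants are absolute.*

The upper bound follows from Lemmas 4.1 and 4.2(i) and the boundedness of the loss. The lower bound is proved in A.8. Thus the number of labeled samples needed is exponential in the divergence $D$, while the number of unlabeled samples is linear in it.

## 5 Examples

A compact defect satisfies $\Pi(u,z_k)\to0$ whenever $z_k\to0$ weakly. This gives a quick test.

**No uniform consistency.** Take the $L^p$ norm, $1\le p<2$, on $V=L^2[0,1]$. The Rademacher functions $r_k$ give $\Pi(1,r_k)=2^{3-2/p}-4\ne0$. For the $\ell_p$ norm, $2<p\le\infty$, on $V=\ell_2$, any two distinct basis vectors have defect $2^{1+2/p}-4\ne0$. The same failure occurs for $\|y\|^2=(1-\delta)|y|^2+\delta\|y\|_\infty^2$, however small $\delta>0$ is.

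**Consistency, at best logarithmic.** We always have $|\Pi(u,z)|\le4\|u\|\|z\|$. So $\Pi$ is compact whenever $\mathcal Y$ is compact in the label norm, as for the supremum norm on the Sobolev space $V=H^1[0,1]$. Compactness of $\mathcal Y$ is not necessary: on $\ell_2$, the norm $\|y\|^2=\max(y_1^2,y_2^2)+\sum_{i\ge3}y_i^2$ also has a compact defect.

**Exact rates.** Take $\ell_p^d$ with fixed $d\ge2$, rescaled so that $\|\cdot\|\le|\cdot|$. Here $\varrho(t)\asymp t^{\min(p,2)}$ for finite $p$, and $\varrho(t)\asymp t$ for $p=\infty$. The minimax rate is therefore $h_m^p$ for $1\le p<2$, $h_m^2$ for $2<p<\infty$, and $h_m$ for $p=\infty$.

## 6 Related Works

For categorical labels, Lipton et al. (2018) and Azizzadenesheli et al. (2019) estimate weights from a confusion matrix, and Maity et al. (2020) obtain minimax classification rates. For continuous labels, Zhang et al. (2013) use kernel mean matching, of which Algorithm 1 is a variant. Kim et al. (2024) treat the weight equation as ill-posed. Gogolashvili (2022) obtains minimax regression rates with known weights. Liu and Guo (2026) obtain polynomial rates with estimated weights, for real labels and squared loss under a source condition. To our knowledge, no earlier work relates learnability under label shift to the geometry of the label norm.

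With a known channel, our problem is empirical Bayes with side information from the source. For real labels and squared loss, sharp regret bounds are due to Polyanskiy and Wu (2021) and Chen and Wu (2026). Saha and Guntuboyina (2020) obtain $(\log m)^{O(d)}/m$ in dimension $d$.

The closest result to Theorem 4.2 is by Kang, Polyanskiy and Teh (2026). They estimate the posterior mean of a function of a scalar parameter, and find the rate $h_m^{2\beta}$ for the worst function of Hölder smoothness $\beta$. Our lower bounds hold for each individual non-Hilbert norm, where the Bayes predictor is defined only implicitly. The distinction in Theorem 4.1 arises only in infinite dimension.

We borrow several techniques. Pairing polynomial approximation with moment matching goes back to Lepski et al. (1999) and Cai and Low (2011). The centering in (2) is used by Wu and Yang (2020). Truncation combined with an entropy inequality follows Catoni and Giulini (2017). Condition (5) below is property $(m_2)$ of Kalton and Werner (1995). The approximation of nearly affine functions in A.3 is an elementary form of a phenomenon studied by Kalton (1978).

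## 7 Conclusion

For the Gaussian channel, a distribution-free square-root guarantee survives the removal of the inverse-operator assumption exactly for Hilbert norms. A vanishing guarantee of any kind survives exactly when the parallelogram defect is compact. Our lower bounds also apply to learners that must estimate the channel, whereas our upper bounds use knowledge of it. Sharp rates for nonzero compact defects in infinite dimension remain open, as does the factor $h_m^\varepsilon$ for moduli that are not of power type.

# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1

Suppose $D\le1/m$. Then $\mathbb E[\hat Q-P]_3^2\le e^3/n$ and $[P-Q]_3^2\le e^3(e^D-1)\le2e^3D$, which suffices.

Now let $D>1/m$, and put $v=e^{15}$ and $Z=\hat q-q$. Since $\mathbb E\,e_{3y}(X)^2\le v$, the variable $W=\min\{e_{3y}(X),1/\lambda\}$ satisfies $\mathbb EW\ge q(y)-\lambda v$ and $\mathbb Ee^{\lambda W}\le1+\lambda q(y)+\lambda^2v$. Therefore
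$$\mathbb EZ(y)\ge-\lambda v,\qquad \mathbb Ee^{\lambda mZ(y)}\le e^{m\lambda^2v}.$$

Up to a constant, the objective equals $[\mu_w-Q]_3^2-2\int Z\,d\mu_w+2H(w)/(\lambda m)$. The Gibbs variational inequality gives, for every $w$,
$$\lambda m\int Z\,d\mu_w\le H(w)+\log\frac1n\sum_ie^{\lambda mZ(y_i)}.$$
Compare $\hat w$ with any $w^*$ that depends only on the source sample. Taking expectations and using Jensen's inequality, we get
$$\mathbb E[\hat Q-Q]_3^2\le\mathbb E[\mu_{w^*}-Q]_3^2+\frac{2\,\mathbb EH(w^*)}{\lambda m}+4\lambda v. \tag{4}$$

Let $\bar\omega=\frac1n\sum_i\omega(y_i)$. Take $w_i^*=\omega(y_i)/\bar\omega$ if $\bar\omega\ge1/2$, and $w^*_i=1$ otherwise. Then
$$H(w^*)\le\log\Big(\frac1n\sum_i w_i^{*2}\Big)\le\log\Big(1+\frac4n\sum_i(\omega(y_i)-1)^2\Big),$$
so $\mathbb EH(w^*)\le\log(1+4(e^D-1))\le4D$.

The unbiased estimate $\tilde\mu=\frac1n\sum_i\omega(y_i)\delta_{y_i}$ satisfies $\mathbb E[\tilde\mu-Q]_3^2\le e^{3+D}/n$. Also $\|\mu_{w^*}-\tilde\mu\|_{TV}\le3|\bar\omega-1|$. Hence $\mathbb E[\mu_{w^*}-Q]_3^2\le Ce^D/n$, and (4) gives the lemma. ∎

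### A.2 Proof of Lemma 4.2

Let $\nu=\mu-Q$.

(i) The Bayes predictors are posterior means, so $\mathcal E(f_\mu,Q)\le\mathbb E_\gamma[e_Q|f_\mu-f_Q|^2]$ and $e_Q(f_\mu-f_Q)=\int(y-f_\mu)e_y\,d\nu$. Let $\bar y$ be the mean of $Q$. Using $|f_\mu|\le1$ and (2),
$$\mathcal E(f_\mu,Q)\le2\,\mathbb E_\gamma\frac{|\int ye_y\,d\nu|^2+e_\nu^2}{e_Q}\le2e^{1/2}\iint(1+\langle y,y'\rangle)\,e^{\langle y-\bar y,y'-\bar y\rangle}d\nu\,d\nu .$$
We have $\langle y-\bar y,y'-\bar y\rangle+\langle y+\bar y,y'+\bar y\rangle=2\langle y,y'\rangle+2|\bar y|^2$. By the Schur product theorem, the last integrand is therefore at most $e^2e^{3\langle y,y'\rangle}$ in the positive semidefinite order.

(ii) Put $d\nu_x=e_y(x)\,d\nu(y)$. Since $f_\mu(x)$ minimizes $a\mapsto\int g_ae_y(x)\,d\mu$,
$$\mathcal E(f_\mu,Q)\le2\,\mathbb E_\gamma\sup_{a\in\mathcal Y}\Big|\int g_a\,d\nu_x\Big|.$$
Now use approximability, together with $\mathbb E_\gamma\|\nu_x\|_{TV}\le2$ and $\mathbb E_\gamma[\nu_x]_1^2=[\nu]_2^2\le[\nu]_3^2$. ∎

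### A.3 Proof of Lemma 4.3

In orthonormal coordinates, the RKHS of $e^{\langle y,y'\rangle}$ consists of the series $\sum_\alpha c_\alpha y^\alpha$ with finite squared norm $\sum_\alpha\alpha!\,c_\alpha^2$. It suffices to approximate each $g_a$ within $\epsilon$ on $\mathcal Y$ by a function of RKHS norm at most $M$.

**Compact defect.** Fix $\delta$ and the corresponding subspace $E$. For $a\in\mathcal Y$ and $v\in\mathcal Y\cap E$, consider $g(z)=g_a(v+z)$ on $B=\mathcal Y\cap E^\perp$. It is bounded by $9$ and is $10$-Lipschitz in both $z$ and $v$. If $z\pm z'\in B$, homogeneity gives
$$|g(z+z')+g(z-z')-2g(z)|=|\Pi(v+z-a,z')-\Pi(v+z,z')|\le18\delta .$$

Let $Z$ be a finitely supported random vector in $B$, and let $\bar Z_j$ be the average of $2^j$ independent copies. Then $|\mathbb Eg(\bar Z_{j+1})-\mathbb Eg(\bar Z_j)|\le9\delta$ and $\mathbb E|\bar Z_j-\mathbb EZ|\le2^{-j/2}$. Thus
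$$|\mathbb Eg(Z)-g(\mathbb EZ)|\le\delta':=\min_{j\ge0}\,(9j\delta+10\cdot2^{-j/2}),$$
and $\delta'\to0$ as $\delta\to0$.

The concave and convex envelopes of $g$ therefore satisfy $\overline g-\delta'\le g\le\underline g+\delta'$. By Hahn–Banach separation, a continuous affine function $l_{a,v}$ lies between $\overline g-\delta'$ and $\underline g+\delta'$. It satisfies $|l_{a,v}-g|\le\delta'$ on $B$, so its intercept and slope are bounded by absolute constants.

Take a finite $\delta$-net $(v_i)$ of $\mathcal Y\cap E$ and a subordinate continuous partition of unity. Approximate the members of the partition closely enough by polynomials $b_i$. For $v\in E$ and $z\in E^\perp$ with $v+z\in\mathcal Y$, the function $\sum_ib_i(v)\,l_{a,v_i}(z)$ is then within $\delta'+11\delta$ of $g_a(v+z)$. Its RKHS norm is bounded independently of $a$.

**Finite dimension $d$.** We use Jackson's theorem (Ditzian and Totik, 1987, Ch. 12). It states that a continuous function on a cube is within $C\omega_2(1/\ell)$ of a polynomial of degree $\ell$, where $\omega_2(t)$ is its largest absolute second difference with step at most $t$.

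For $\phi$ on $[-2,2]^d$, homogeneity gives $\omega_2(t)\le4d\,\varrho(t)$. Let $\phi_\ell$ be the resulting polynomial. Then $\phi_\ell(y-a)-\phi_\ell(y)$ is within $C\varrho(1/\ell)$ of $g_a$ and is bounded by $C$ on $[-1,1]^d$. Expanding in Chebyshev polynomials bounds its monomial coefficients by $C^\ell$. Its RKHS norm is therefore at most $(C\ell)^\ell$. ∎

### A.4 Proof of Lemma 4.4

**Step 1: an undetectable perturbation.** We construct uniformly bounded random vectors $Z_N$ and deterministic vectors $w_N$ such that, for an independent copy $Z_N'$,
$$\mathbb E\langle Z_N,Z_N'\rangle^2\to0,\qquad d_N:=\mathbb E\phi(Z_N-w_N)-\mathbb E\phi(Z_N)-\phi(w_N)\to d_\infty\ne0 .$$
Consider the property
$$\phi(y_k-w)-\phi(y_k)-\phi(w)\to0\quad\text{for every }w\in V\text{ and every weakly null }(y_k). \tag{5}$$

Suppose (5) fails. Pass to a subsequence on which the expression has a nonzero limit and $|\langle y_i,y_k\rangle|\le2^{-k}$ for $i<k$. Then take $w_N=w$ and $Z_N$ uniform on $y_1,\dots,y_N$.

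Suppose instead that (5) holds. Since $\Pi$ is not compact, there are $u_k,z_k\in\mathcal Y$, with $z_k$ weakly null, such that $|\Pi(u_k,z_k)|$ is bounded away from zero. Pass to a subsequence with $u_k\to u$ weakly, and let $v_k=u_k-u$. By (5), $\Pi(u_k,z_k)-\Pi(v_k,z_k)\to0$. We may thus assume that $\Pi(v_k,z_k)$ has a nonzero limit.

Choose a further subsequence inductively, again using (5). We require
$$|\phi(w+y)-\phi(w)-\phi(y)|\le2^{-k},\qquad|\langle w,y\rangle|\le2^{-k}$$
whenever $y$ is a $\{-1,0,1\}$-combination of $v_k,z_k$ and $w$ is such a combination of the earlier vectors. With independent uniform signs $s_k$, set
$$Z_N=N^{-1/2}\sum_{k\le N}s_kz_k,\qquad w_N=N^{-1/2}\sum_{k\le N}v_k .$$
These vectors are uniformly bounded, $\mathbb E\langle Z_N,Z'_N\rangle^2=O(1/N)$, and
$$d_N=\frac1{2N}\sum_{k\le N}\Pi(v_k,z_k)+O(1/N).$$

In either case, rescale so that $|Z_N|,|w_N|\le1/2$. For some $\delta>0$, we have $|d_N|\ge\delta$ for all large $N$.

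**Step 2: the pair.** Write $Z=Z_N$ and $w=w_N$. Let $U$ be independent and uniform on $[0,1]$, and let $\epsilon\le1/2$ be a small constant. Let $\mu_0,\mu_1,\mu_2$ be the laws of $\epsilon Uw$, $Z-Uw$ and $-Uw$. Set
$$P=(1-\epsilon)\mu_0+\tfrac\epsilon2(\mu_1+\mu_2),\qquad Q_\pm=P\pm\tfrac{\epsilon\tau}2(\mu_1-\mu_2).$$
The weights are within $\tau$ of one. By (1), the covariate laws for the labels $Z$ and $0$ are within total variation distance $(\mathbb Ee^{\langle Z,Z'\rangle}-1)^{1/2}$, which tends to zero. Subtracting $Uw$ cannot increase this distance. So condition 2 for a hard pair holds once $N$ is large.

**Step 3: good predictors are small.** All constants below are absolute. Write $L_i(f)=L(f,\mu_i)$ and $L_\pm(f)=L(f,Q_\pm)$, extended to bounded $V$-valued functions. For a predictor $f$, let $\alpha^2=\mathbb E_{\mu_0}\|f(X)\|^2$. The triangle inequality and (3) give
$$L_0(f)-L_0(0)\ge\alpha^2-\epsilon\alpha,\qquad |L_i(f+sw)-L_i(sw)|\le C\alpha\quad(i=1,2,\ |s|\le1).$$
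Hence $L_\pm(f)-L_\pm(0)\ge\alpha^2/2-C\epsilon\alpha$ for every $f$, and so
$$\mathcal E(0,Q_\pm)\le C\epsilon^2. \tag{6}$$
To bound the gap we may assume $\mathcal E(f,Q_+)\le\epsilon^2$. This forces $\alpha\le C\epsilon$.

**Step 4: the targets pull in opposite directions.** Let $\beta_1=\mathbb E\phi(Z-w)-\mathbb E\phi(Z)$ and $\beta_2=\phi(w)$, so that $\beta_1-\beta_2=d_N$. We have $L_1(sw)=\int_s^{1+s}\mathbb E\phi(Z-uw)\,du$, and likewise for $L_2$ with $Z=0$. Therefore
$$L_i(f+sw)=L_i(0)+\beta_is+O(\epsilon+s^2).$$
The left side is convex in $s$. Comparing its difference quotients with those at $\pm\sqrt\epsilon$ gives
$$L_i(f+sw)-L_i(f)=s\big(\beta_i+O(\sqrt\epsilon)\big)\qquad(i=1,2,\ |s|\le\sqrt\epsilon). \tag{7}$$

For fixed $a\in\mathcal Y$, the function $u\mapsto\phi(uw-a)$ is convex and Lipschitz on $[-2,2]$. Its second difference with step $s$ lies in $[0,C|s|]$ and has integral at most $Cs^2$ over $[0,\epsilon]$. Its mean square at $u=\epsilon U$ is thus at most $C|s|^3/\epsilon$. Apply Cauchy–Schwarz under $\mu_0\otimes\gamma$, with $a=f(x)$ and $\mathbb E_\gamma e_y^2\le e$. This gives
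$$L_0(f+sw)+L_0(f-sw)-2L_0(f)\le C|s|^{3/2}\epsilon^{-1/2}. \tag{8}$$

Take $s=-\epsilon^4\operatorname{sign}(d_N)$. By (7) and (8),
$$L_+(f+sw)+L_-(f-sw)\le L_+(f)+L_-(f)-\tau\delta\epsilon^5+C\epsilon^{11/2}.$$
The functions $(f\pm sw)/(1+|s|)$ take values in $\mathcal Y$. By convexity and (6),
$$\inf_{f'}L_\pm(f')\le L_\pm(f\pm sw)+|s|\,\mathcal E(0,Q_\pm)\le L_\pm(f\pm sw)+C\epsilon^6 .$$
Choose $\epsilon$ small in terms of $\tau\delta$ only. The gap is then at least $\tau\delta\epsilon^5/2$, independently of $N$ and $m$. ∎

### A.5 A Construction for Lemmas 4.5 and 4.6

Let $\mathsf p(t)\propto(1+|t|^2)^{-4}$ be a probability density on $\mathbb R^2$. Call a real Schwartz function $\psi$ *admissible* if its Fourier transform vanishes on some square $[-b,b]^2$ and $|\psi|,|\partial_1\psi|,|\partial_1^2\psi|\le\mathsf p$. The bounds can always be met by multiplying $\psi$ by a small constant. Put $h=\min\{1,b/4\}\,h_m$.

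Take $z,w_1,w_2\in V$ with $|z|\le1/2$ and $|w_i|\le1/4$, and let $Jt=t_1w_1+t_2w_2$. For $\pi\in[1/4,3/4]$ and $\bar\pi=1-\pi$, define
$$\Psi(a)=\pi\phi(z-a)+\bar\pi\phi(z+a)-4\pi\bar\pi\phi(z),\qquad F(a)=\int\Psi(a-hJt)\,\mathsf p(t)\,dt .$$
The function $\Psi$ is convex. It is nonnegative by the triangle and Cauchy–Schwarz inequalities, and it vanishes at $a_*=(\pi-\bar\pi)z$.

**Lemma A.1.** *Given an admissible $\psi$ and $c_0>0$, there are $\zeta,c,m_0>0$, depending only on $\psi,c_0,\tau$, with the following property. Let $m\ge m_0$ and $\epsilon>0$. Suppose that for every $\pi\in[1/4,3/4]$ and $a\in\mathcal Y$:*

*(a) $F(a_*)\le\epsilon$;*

*(b) if $F(a)\le8\epsilon$, then $\big|\int\Psi(a-hJt)\,\partial_1\psi(t)\,dt\big|\ge c_0\epsilon$;*

*(c) $h^2(\|z\|+\|a\|+h)\le\zeta(F(a)+\epsilon)$.*

*Then there is a hard pair with gap $c\epsilon$.*

**Proof.** Let $S$ be a uniform sign independent of $T\in\mathbb R^2$, and set
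$$Y=Sz+\sin(hT_1)w_1+\sin(hT_2)w_2\in\mathcal Y .$$
Give $T$ density $\mathsf p$ under $P$, and density $\mathsf p_\pm=\mathsf p\pm\tau\psi$ under $Q_\pm$. The weights are $1\pm\tau\,\mathbb E_P[\psi(T)/\mathsf p(T)\mid Y]$, so condition 1 holds.

*Indistinguishability.* A polynomial of degree at most $b/h$ in $Y$ is a trigonometric polynomial in $T$ with frequencies in $[-b,b]^2$. It therefore has the same mean under $Q_+$ and $Q_-$. Consequently
$$[Q_+-Q_-]_1^2\le4\sum_{j>b/h}\frac1{j!}\le m^{-4+o(1)},$$
and (1) gives condition 2.

*Reduction to $F$.* Restrict to those $x$ with $|\langle x,v\rangle|\le|v|$ on the span of $z,w_1,w_2$. This event has $\gamma$-probability at least $1/10$. On it, $y\mapsto e_y(x)$ has bounded derivatives up to order two on the unit ball of that span. Set $k_x=(e_z+e_{-z})/2\in[e^{-1},e]$ and $\pi=e_z/(2k_x)\in[1/4,3/4]$.

Let $R_\pm(a)=\mathbb E_\pm[e_Y(x)\phi(Y-a)]$. The excess risk $\mathcal E(f,Q_\pm)$ is the $\gamma$-average of $R_\pm(f(x))-\min_{\mathcal Y}R_\pm$. The difference $R_\pm(a)-\mathbb E_\pm[e_{Sz}\phi(Sz+hJT-a)]$ is the sum of
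$$\begin{aligned}
&\mathbb E_\pm\big[e_{Sz}\,(\phi(Y-a)-\phi(Sz+hJT-a))\big],\\
&\mathbb E_\pm\big[(e_Y-e_{Sz})\,\phi(Sz-a)\big],\\
&\mathbb E_\pm\big[(e_Y-e_{Sz})\,(\phi(Y-a)-\phi(Sz-a))\big].
\end{aligned}$$
We have $|\sin s-s|\le\min\{s^2,|s|^3\}$, $\mathbb E_\pm T=0$ and $\mathbb E_\pm|T|^4\le C$. So the three terms are respectively $O(h^3)$, $O(h^2(\|z\|+\|a\|)^2)$ and $O(h^2(\|z\|+\|a\|+h))$.

Define $F_\pm$ like $F$, with $\mathsf p_\pm$ in place of $\mathsf p$, and note that $F/2\le F_\pm\le3F/2$. By (c),
$$R_\pm(a)/k_x=4\pi\bar\pi\phi(z)+F_\pm(a)+O\big(\zeta(F(a)+\epsilon)\big)\qquad(a\in\mathcal Y). \tag{9}$$

*The gap.* Let $a=f(x)$. If $F(a)>8\epsilon$, then $F_+(a)-F_+(a_*)\ge F(a)/4$. For small $\zeta$, (9) gives $R_+(a)-R_+(a_*)\ge k_x\epsilon$.

Otherwise consider
$$u_\pm(s)=F_\pm(a+shw_1)=\int\Psi(a-hJt)\,\mathsf p_\pm(t_1+s,t_2)\,dt .$$
For $|s|\le1$, the translated density and its first two derivatives in $s$ are bounded by $C\mathsf p(t)$. Hence $|u_\pm|,|u_\pm''|\le C\epsilon$. By (b), $|u_+'(0)-u_-'(0)|\ge2\tau c_0\epsilon$. Taylor's theorem gives $s\in[-1,1]$ and $c_1=c_1(\tau c_0)>0$ with
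$$u_+(s)+u_-(-s)\le F_+(a)+F_-(a)-c_1\epsilon .$$

The points $a_\pm=(1-h)(a\pm shw_1)+ha_*$ lie in $\mathcal Y$. By convexity, $F_\pm(a_\pm)\le u_\pm(\pm s)+2h\epsilon\le C\epsilon$. So (9) yields
$$\sum_\pm\big(R_\pm(a)-R_\pm(a_\pm)\big)\ge k_x(c_1-4h-C\zeta)\,\epsilon .$$
Choose $\zeta$ small and $m_0$ large, and integrate over $x$. ∎

### A.6 Proof of Lemma 4.5

Take $z=0$, so that $\Psi=\phi$ and $a_*=0$. Choose $w_1,w_2$ with $|w_i|\le 1/4$ and $\Pi(w_1,w_2)\ne0$.

After possibly exchanging $w_1$ and $w_2$, there is a real Schwartz function $\psi_0$, with Fourier transform vanishing near zero, such that
$$I:=\int\phi(Jt)\,\partial_1\psi_0(t)\,dt\ne0 .$$
Indeed, otherwise both distributional partial derivatives of $\phi\circ J$ would have Fourier transforms supported at the origin. Then $\phi\circ J$ would be a polynomial, and by homogeneity a quadratic form. This contradicts $\Pi(w_1,w_2)\ne0$.

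Let $C_1=\max\{1,\int\phi(Jt)\mathsf p(t)\,dt\}$ and $\epsilon=C_1h^2$. Then (a) holds. Jensen's inequality gives $F(a)\ge\phi(a)$. Since $h^2(\|a\|+h)\le2h(\phi(a)+h^2)$, condition (c) holds for large $m$.

Let $\psi=c'\psi_0(\cdot/\Lambda)$, where $c'>0$ is chosen to make $\psi$ admissible. By homogeneity,
$$\int\phi(a-hJt)\,\partial_1\psi(t)\,dt=c'\Lambda^3h^2\int\phi\Big(\frac a{h\Lambda}-Jt\Big)\partial_1\psi_0(t)\,dt .$$
If $F(a)\le8\epsilon$, then $\|a/(h\Lambda)\|\le\sqrt{8C_1}/\Lambda$. For a large constant $\Lambda$, the last integral therefore has absolute value at least $|I|/2$. This proves (b), and Lemma A.1 applies. ∎

### A.7 Proof of Lemma 4.6

Put $\Gamma(\sigma)=\varrho(\sigma)/\sigma^2$.

**Claim.** *There is an absolute constant $A>1$ with the following property. For each $\Lambda\ge1$ there is $c>0$ such that, for all large $m$ and every $\sigma\in[h_m,1]$ with*
$$\Gamma(\Lambda\sigma)\le\Gamma(\sigma)/A, \tag{10}$$
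*there is a hard pair with gap $ch_m^2\Gamma(\sigma)$.*

**The claim implies the lemma.** Take $\Lambda=A^{1/\varepsilon}$. Let $\sigma=\Lambda^jh_m$, where $j\ge0$ is the first index for which (10) holds or $\Lambda\sigma>1$. Then
$$\Gamma(\sigma)\ge A^{-j}\Gamma(h_m)\ge h_m^\varepsilon\,\Gamma(h_m).$$
If (10) holds, use the claim. Otherwise $\Gamma(\sigma)\le8\Lambda^2$, and Lemma 4.5 gives the same bound.

If $\varrho(t)\asymp t^p$ with $p<2$, then (10) holds at $\sigma=h_m$ for a large fixed $\Lambda$ and all large $m$. The case $p=2$ is Lemma 4.5.

**Proof of the claim.** Write $\rho=\varrho(\sigma)$. Choose $z_0,w_0$ with $\|z_0\|\le1$ and $\|w_0\|\le\sigma$ that attain this supremum. Let
$$\Delta(v)=\phi(z_0+v)+\phi(z_0-v)-2\phi(z_0).$$
This function is even and convex, with $\Delta(0)=0$ and $\Delta(w_0)=\rho$.

Fix $\beta>0$ with $\beta|\cdot|\le\|\cdot\|/4$, and put
$$r=\beta h/\sigma,\qquad z=rz_0,\qquad w_1=\beta w_0/\sigma,\qquad w_2=0 .$$
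Let $\Psi_0$ be $\Psi$ with $z_0$ in place of $z$, and let $a_0=(\pi-\bar\pi)z_0$. Then $\Psi(ra-hJt)=r^2\Psi_0(a-t_1w_0)$.

Let $l$ be a subgradient of $\phi$ at $z_0$, and let $B(v)=\phi(z_0+v)-\phi(z_0)-l(v)\ge0$. Homogeneity gives
$$\Psi_0(a_0+v)=4\pi\bar\pi\Big[\pi B\Big(\frac v{2\pi}\Big)+\bar\pi B\Big(\frac{-v}{2\bar\pi}\Big)\Big].$$
The map $s\mapsto sB(v/(2s))$ is nonincreasing on $(0,\infty)$, and $B(v)+B(-v)=\Delta(v)$. Hence
$$\tfrac34\Delta(v/2)\le\Psi_0(a_0+v)\le\tfrac14\Delta(2v). \tag{11}$$

*Condition (a).* We have $\Delta(2sw_0)\le(1+4s^2)\rho$. By (11), condition (a) holds with $\epsilon=C_2r^2\rho=C_2\beta^2h^2\Gamma(\sigma)$, for an absolute $C_2\ge1$.

*Condition (b).* Suppose $F(ra)\le8\epsilon$. Put $v=a-a_0$ and $g(s)=\Psi_0(a-sw_0)$. The function $g$ is convex and nonnegative. Its second derivative is a positive measure $g''$, and
$$g(R)+g(-R)-2g(0)=\int(R-|s|)_+\,g''(ds). \tag{12}$$
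We show that $g''$ has substantial mass near zero and small average density at scale $\Lambda$.

Jensen's inequality gives $g(0)\le8C_2\rho$, so $\Delta(v/2)\le11C_2\rho$ by (11). For $K\ge4$, convexity of $\Delta$ gives
$$\Delta\Big(\frac{Kw_0-v}2\Big)\ge2\Delta\Big(\frac{Kw_0}4\Big)-\Delta\Big(\frac v2\Big)\ge\Big(\frac K2-11C_2\Big)\rho .$$
By (11), a large absolute $K$ therefore satisfies $g(K)+g(-K)-2g(0)\ge\rho$. Then (12) gives
$$g''([-K,K])\ge\rho/K. \tag{13}$$

Since $\Psi_0(a)=g(0)\le64C_2$, we have $\|z_0\pm a\|\le C_3$ for an absolute $C_3\ge2$. By (12) at $2R$ and homogeneity, $g''([-R,R])\le C_3^2\varrho(R\sigma)/R$. With (10), this yields
$$g''([-2^j\Lambda,2^j\Lambda])\le C_3^2\,2^j\Lambda\rho/A\qquad(j\ge0). \tag{14}$$

Fix a real Schwartz function $\eta$ on $\mathbb R$ whose Fourier transform equals one near zero. Define
$$\eta_\Lambda=\Lambda^{-1}\eta(\cdot/\Lambda),\qquad\chi_0(s)=e^{-s^2/K^2},\qquad\chi=\chi_0-\chi_0*\eta_\Lambda .$$
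For an absolute $C$, we have $|\chi_0*\eta_\Lambda(s)|\le C\Lambda^{-1}(1+|s|/\Lambda)^{-2}$. Use (13) for $\chi_0$, and sum (14) over dyadic intervals for $\chi_0*\eta_\Lambda$. If $A$ is a large absolute constant, this gives
$$\int g\chi''\,ds=\int\chi\,dg''\ge\frac{\rho}{eK}-\frac{C\rho}A\ge\frac\rho{2eK}.$$

Take $\psi(t)=c'\chi'(t_1)e^{-t_2^2}$, with $c'>0$ small enough that $\psi$ is admissible. This function depends only on $\Lambda$. The last display proves (b), with $c_0$ depending only on $\Lambda$.

*Condition (c).* Its left side is at most $3h^2$, so it holds when $\Gamma(\sigma)\ge3/(\zeta\beta^2)$. In that case Lemma A.1 proves the claim. For smaller $\Gamma(\sigma)$, the claim follows from Lemma 4.5. ∎

### A.8 Proof of the Lower Bound in Theorem 4.3

Here $\mathcal E(f,Q)=\mathbb E_Q|f(X)-f_Q(X)|^2$, where $f_Q$ is the posterior mean. It suffices to obtain each of the two terms separately.

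**The target term.** Let $\epsilon^2=\min\{1/4,D,\sqrt{D/m}\}$ and $N=\lfloor D/\epsilon^2\rfloor\ge1$, so that $m\epsilon^2/N\le2$. Let $P$ be uniform on $\{\pm N^{-1/2}\}^N$, placed in the first $N$ coordinates. For $v\in\{\pm1\}^N$, let $Q_v$ be the product measure on this set with coordinate means $\epsilon v_i/\sqrt N$. Then $\mathbb E_P[\omega^2]=(1+\epsilon^2)^N\le e^D$.

Put $t_i=\tanh(x_i/\sqrt N)$. The target covariate has density $\prod_i(1+\epsilon v_it_i)$ relative to the source covariate, and
$$f_{Q_v}(x)_i=\frac1{\sqrt N}\,\frac{t_i+\epsilon v_i}{1+\epsilon v_it_i}.$$

Suppose $v$ and $v'$ differ only in coordinate $i$. The two training samples have Kullback–Leibler divergence at most $8m\epsilon^2\,\mathbb E_Pt_i^2\le32$. By the Bretagnolle–Huber inequality, the minimum of their laws has mass at least $e^{-32}/2$.

The densities of the test point have ratio in $[1/3,3]$. The event $|x_i|\le1$ has probability at least $0.4$, and on it the two Bayes predictors differ in coordinate $i$ by at least $c\epsilon/\sqrt N$. For any learner, the two mean squared errors in coordinate $i$ thus sum to at least $c\epsilon^2/N$. Averaging over $v$ and summing over $i$, as in Assouad's lemma, gives $\mathcal R\ge c\epsilon^2$.

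**The source term.** Let $K=\lceil2ne^{-D}\rceil$, and take $K$ disjoint blocks of $N$ basis vectors each. Draw $y_k$ uniformly from block $k$, independently over $k$. Let $Q$ be uniform on $y_1,\dots,y_K$, and let $P=(1-e^{-D})\delta_0+e^{-D}Q$. Then $\mathbb E_P[\omega^2]=e^D$.

The event $A_k$ that atom $k$ is absent from the source sample has probability at least $1/2$. Condition on $A_k$. Compare with the experiment in which $y_k$ is replaced by $0$ when generating the $m$ target covariates and the test covariate. In that experiment $\hat f(X)$ is independent of $y_k$, so $\mathbb E\langle\hat f(X),y_k\rangle^2\le1/N$.

Given the atoms and the indices drawn, the likelihood ratio of the true experiment to the modified one has second moment at most $e^{m+1}$. By Cauchy–Schwarz, in the true experiment,
$$\big|\mathbb E[\langle\hat f(X),y_k\rangle\mid A_k]\big|\le\sqrt{e^{m+1}/N}.$$
On the other hand, $\mathbb E[\langle f_Q(X),y_k\rangle\mid A_k]=1/K$. Bessel's and Jensen's inequalities give
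$$\mathcal R\ge\frac K2\Big(\frac1K-\sqrt{e^{m+1}/N}\Big)_+^2 .$$
Letting $N\to\infty$ yields $\mathcal R\ge1/(2K)\ge\frac16\min\{1,e^D/n\}$. ∎
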